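\documentclass{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\NF}{NF}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Weighted sums of squares in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"artner, Magron, and Vallentin proved that weak membership in the
sum-of-squares cone is decidable in polynomial time. We extend their theorem
to the truncated quadratic modules of every fixed system of rational
polynomial equations and inequalities. The degree and the number of additional
variables are part of the input, and the exponent of the running time does not
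depend on the system. The feasible set may be unbounded, empty, or without
interior, and the equations need not generate a radical ideal. The main step
is a bound on the coefficients of approximate certificates, which we derive
from the Br\"ocker--Prestel local-global principle.
\end{abstract}

\maketitle

\section{Introduction}

Let $g_1,\dots,g_m$ and $h_1,\dots,h_l$ be polynomials, and let $S$ be the set
of real points at which all $g_j$ are nonnegative and all $h_i$ vanish. The
usual way of certifying nonnegativity on $S$ leads to the following question:

\smallskip

\textit{Given $p$ and $d$, are there sums of squares $\sigma_j$ and
polynomials $\lambda_i$ with
\[
p=\sigma_0+\sigma_1g_1+\dots+\sigma_mg_m+\lambda_1h_1+\dots+\lambda_lh_l,
\]
where every summand has degree at most $2d$?}

\medskip

The polynomials $p$ for which the answer is yes form a convex cone, the
\emph{truncated quadratic module}. For $m=l=0$ this is the sum-of-squares
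cone, whose weak membership problem was shown to lie in $\mathrm P$ by
G\"artner, Magron, and Vallentin \cite[Theorem~1.1]{GMV}. Their proof, like the
known results with constraints, controls the size of a certificate by means of
a measure on the feasible set. For general constraints no suitable measure
exists, and the cone need not even be closed. We show that the theorem holds
nevertheless.

It is convenient to work with forms. Using one extra variable, homogenize $p$
to degree $2d$, each $h_i$ to its own degree, and each $g_j$ to degree
$2\lceil\deg(g_j)/2\rceil$. This does not change the question. So by a
\emph{system} we mean rational forms $g_1,\dots,g_m,h_1,\dots,h_l$ in $k\ge2$
variables $x_1,\dots,x_k$, where $\deg g_j=2d_j$ is even. We put $g_0=1$ and
$d_0=0$.

Let $n\ge k$, $d\ge1$, and $x=(x_1,\dots,x_n)$. We write $\R[x]_d$ for the
space of forms of degree $d$, $N(n,d)$ for its dimension, and $[x]_d$ for the
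vector of its monomials. A \emph{certificate} $c$ consists of positive
semidefinite matrices $A_j$ and forms $\lambda_i\in\R[x]_{2d-\deg h_i}$. It
represents the form
\[
\Phi(c)=\sum_{j=0}^m g_j\,[x]_{d-d_j}^{\sf T}A_j[x]_{d-d_j}
+\sum_{i=1}^l\lambda_ih_i,
\]
where terms involving a negative degree are left out. Let
$\M_{n,2d}\subseteq\R[x]_{2d}$ be the cone of all $\Phi(c)$. Forms and
certificates are encoded by the full list of their coefficients, and
$\|\cdot\|$ is the Euclidean norm of this list.

An instance of the \emph{weak membership problem} consists of $n$, $d$, a
rational $p\in\R[x]_{2d}$, and a rational $\epsilon>0$. One has to assert,
correctly, one of the following:
\begin{enumerate}
\item some form in $\M_{n,2d}$ is within distance $\epsilon$ of $p$;
\item some form outside $\M_{n,2d}$ is within distance $\epsilon$ of $p$.
\end{enumerate}

\begin{theorem}\label{th:membership}
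For every system, the weak membership problem for the cones $\M_{n,2d}$ can be
solved in polynomial time.
\end{theorem}

In all our results, polynomial time means at most $C s^{a}$ steps of a
deterministic Turing machine on inputs of bit size $s$. The exponent $a$ is
absolute. The machine and the constant $C$ depend on the system. The empty
system gives the theorem of \cite{GMV}.

The algorithm also finds a nearly closest point of the cone together with a
certificate. This is the counterpart of \cite[Theorem~1.2]{GMV}.

\begin{theorem}\label{th:closest}
Fix a system. Given a rational $p\in\R[x]_{2d}$ and a rational $\epsilon>0$,
one can find in polynomial time a rational certificate $c$ with
\[
\|p-\Phi(c)\|\le\inf\{\|p-f\|:f\in\M_{n,2d}\}+\epsilon.
\]
\end{theorem}

Both theorems follow from a bound on coefficients, whose proof takes up most
of the paper.

\begin{theorem}\label{th:bound}
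For every system there is a constant $C$ with the following property. Let
$n\ge k$, $d\ge1$, $0<\epsilon<1$, and let $f$ lie in the closure of
$\M_{n,2d}$, with $\|f\|\le1$. Then there is a certificate $c$ with
\[
\|f-\Phi(c)\|\le\epsilon\qquad\text{and}\qquad
\|c\|\le\bigl(2^{d^{2k+3}}\,n^d/\epsilon\bigr)^{C}.
\]
\end{theorem}

For product sets, the number of constraints may grow as well. We call
inhomogeneous rational constraints in variables $z_1,\dots,z_k$
\emph{explicitly bounded} if $g_1=\rho-z_1^2-\dots-z_k^2$ for some $\rho\ge1$.

\begin{theorem}\label{th:products}
Fix explicitly bounded constraints with $S\neq\emptyset$. There is a $d_0$ such
that Theorems~\ref{th:membership} and~\ref{th:closest} hold for the truncated
quadratic module of $r$ copies of these constraints in disjoint sets of
variables, where $r\ge1$ and $d\ge d_0$ are part of the input.
\end{theorem}

Our proofs give no explicit values for $C$ and $d_0$. Moreover, one cannot make
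an arbitrary system part of the input without settling the complexity of
semidefinite feasibility. To see this, take $d=1$, $m=0$, quadratic forms
$h_i$, $p=-x_1^2-\dots-x_n^2$, and $\epsilon=1/2$. If the span of the $h_i$
contains a positive definite form, then $\M_{n,2}$ is the whole space.
Otherwise every form in $\M_{n,2}$ is nonnegative at some unit vector, and so
has distance at least $1$ from $p$. Weak membership thus decides strict
semidefinite feasibility, which is polynomial-time equivalent to general
semidefinite feasibility \cite[Proposition~1]{Meiburg}.

\subsection{Structure of the paper}

Section~\ref{sec:fine} states the results that we quote.
Section~\ref{sec:preparation} contains the two main ingredients. The first
bounds the cancellation in a weighted sum of squares on an irreducible variety,
by induction on the dimension. The second shows that a bounded number of facial
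reduction steps leads to this situation, whatever the degree.
Theorem~\ref{th:bound} is proved in Section~\ref{sec:bound},
Theorems~\ref{th:membership} and~\ref{th:closest} in
Section~\ref{sec:algorithm}, and Theorem~\ref{th:products} in
Section~\ref{sec:products}.

\subsection{Related work}

O'Donnell \cite{ODonnell} and Raghavendra and Weitz \cite{RW} constructed
growing families of systems whose low-degree certificates require exponentially
many bits. By Theorem~\ref{th:bound}, this does not happen for approximate
certificates when the system is fixed and the degree grows.

The positive results closest to ours are those of \cite{RW} and of Gribling,
Polak, and Slot \cite{GPS}. They apply when $S$ is explicitly bounded and
contains a ball that is not too small, or when $S$ carries a measure with
well-conditioned moments and the polynomials vanishing on $S$ can be derived
from the constraints in low degree. Bortolotti, Mastrolilli, and Vargas
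\cite{BMV} allow more general derivations; see also \cite{Mastrolilli} for
Boolean domains. Davis and Papp \cite{DP} bound the size of dual certificates
of interior points in terms of parameters of the cone. These criteria cover
some growing families that we do not treat, but they do not cover every fixed
system.

Complementarity constraints give a simple example:
\[
x\ge0,\qquad y\ge0,\qquad -xy\ge0,\qquad 1-x^2-y^2\ge0.
\]
The exponents of the lowest terms of $\sigma_0+(1-x^2-y^2)\sigma_4$,
$x\sigma_1$, $y\sigma_2$, and $-xy\sigma_3$ differ modulo $2$. So the sum of
these polynomials vanishes only if all $\sigma_j$ do, and each truncated module
is closed and pointed. Hence $xy$, although it vanishes on $S$, cannot be
derived with arbitrarily small error in any fixed degree, and no measure on $S$
lies in the interior of the dual cone. In this example a valuation takes the
place of the measure. We show that this is so in general, with quantitative
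bounds.

Several ingredients have qualitative predecessors. The Br\"ocker--Prestel
principle was applied to quadratic modules by Jacobi and Prestel \cite{JP}, and
the use of prime divisors in this principle goes back to Sch\"ulting
\cite{Schuelting}. The relation between closures of truncated modules and the
radical of their support is studied in \cite[Chapter~4]{Marshall} and
\cite{BM}. Our chain of ideals is a graded version of the facial reduction of
Borwein and Wolkowicz \cite{BW}, and Lemma~\ref{lem:approx} follows the pattern
of Sturm's error bound \cite{Sturm}. What we add is the uniformity in the
degree, above all Proposition~\ref{prop:key}.

Combined with the perturbation technique of \cite{PP,MS},
Theorem~\ref{th:closest} yields exact certificates.

\begin{corollary}\label{cor:exact}
Fix a system. Given rational $p$ and $\epsilon>0$ such that $\M_{n,2d}$
contains the ball of radius $\epsilon$ around $p$, one can find in polynomial
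time a rational certificate $c$ with $\Phi(c)=p$.
\end{corollary}

It also applies to Lasserre's hierarchy of lower bounds \cite{Lasserre}. For
inhomogeneous constraints, let $p_{(d)}$ be the supremum of all $\mu$ such that
$p-\mu$ lies in the quadratic module truncated at degree $2d$.

\begin{corollary}\label{cor:lasserre}
Fix explicitly bounded constraints with $S\ne\emptyset$. Given $d$, a rational
polynomial $p$ of degree at most $2d$, and a rational $\epsilon>0$, one can find
a rational $\mu\ge p_{(d)}-\epsilon$ and an exact rational certificate of degree
$2d$ for $p-\mu$, in time polynomial in $d$ and the bit sizes of $p$ and
$\epsilon$.
\end{corollary}

Both corollaries are proved in Section~\ref{sec:algorithm}.

\section{Fine print of convex optimization and real algebra}
\label{sec:fine}

From optimization we need one consequence of the ellipsoid method \cite{GLS};
see \cite{dKV} for a proof by interior-point methods.

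\begin{theorem}\label{th:sdp}
Let $\mathcal F$ be the solution set of a rational linear matrix inequality.
Suppose that we are given a rational point and positive rational radii of two
balls around it, one contained in $\mathcal F$ and one containing $\mathcal F$.
Given a rational linear objective and a rational $\epsilon>0$, one can find a
rational point of $\mathcal F$ whose value is within $\epsilon$ of the minimum,
in time polynomial in the bit size of all these data.
\end{theorem}

Let $K$ be a field of characteristic zero and $g_1,\dots,g_m\in K^\times$,
$m\ge1$. The diagonal form $\langle g_1,\dots,g_m\rangle$ is \emph{strongly
anisotropic} if a finite sum $\sum_{i,j}g_jq_{ij}^2$ with $q_{ij}\in K$ vanishes
only when all $q_{ij}$ vanish. This property passes to subforms. It is not
affected by scaling the form or by multiplying entries by nonzero squares.

Let $v$ be a Krull valuation of $K$ with value group $\Gamma$. Group the $g_j$
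by the class of $v(g_j)$ in $\Gamma/2\Gamma$. Divide each group by one of its
members, multiply by squares to obtain units, and pass to the residue field.
The resulting forms are the \emph{residue forms}.

\begin{theorem}[Br\"ocker \cite{Broecker}, Prestel \cite{Prestel}; see also
{\cite[Chapter~8]{Marshall}}]\label{th:BP}
Let $\langle g_1,\dots,g_m\rangle$ be strongly anisotropic over $K$. Then all
$g_j$ have the same sign in some ordering of $K$, or there is a nontrivial
valuation of $K$ with formally real residue field for which all residue forms
are strongly anisotropic.
\end{theorem}

Let $\A$ be the field of real algebraic numbers.

\begin{theorem}[Hironaka \cite{Hironaka}]\label{th:hironaka}
Let $K$ be a finitely generated field over $\A$ and
$g_1,\dots,g_m\in K^\times$. There is a smooth projective integral variety $X$
over $\A$ with function field $K$ such that, at every point $\xi\in X$, there is
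a regular system of parameters of $\mathcal O_{X,\xi}$ in which each $g_j$ is a
unit times a Laurent monomial.
\end{theorem}

Finally, we use two standard facts about real closed fields \cite{BCR}. By
Tarski's principle, a first-order statement with coefficients in $\A$ holds over
$\A$ if and only if it holds over $\R$. By the Artin--Lang theorem, if finitely
many elements of a finitely generated $\A$-domain are positive in an ordering of
its fraction field, then they are all positive at some $\A$-point.

\section{Preparation}\label{sec:preparation}

In this section all polynomials have coefficients in $\A$, and $d\ge1$.
Constants in $O(\cdot)$ may depend on the fixed ideals, algebras, and elements
under discussion. They never depend on $d$, $n$, the accuracy, or the number of
squares in a sum.

\subsection{Normal forms and norms}

Let $|f|$ be the sum of the absolute values of the coefficients of $f$, so that
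$\|f\|\le|f|$ and $|ff'|\le|f||f'|$. For an ideal $P\subseteq\A[z]$, let
$\NF_P(f)$ be the normal form of $f$ with respect to the graded lexicographic
order, and put $|f|_P=|\NF_P(f)|$. This is a norm on $B=\A[z]/P$, which we also
denote by $|\cdot|$ when $B$ is clear. Let $B_{\le d}$ be the image in $B$ of the
polynomials of degree at most $d$. The standard monomials of degree at most $d$
form a basis of $B_{\le d}$, of cardinality $O(d^{\dim B})$. Linear maps are
always written in these bases.

We call a family of matrices $T_d$ with $d^{O(1)}$ rows and columns
\emph{tame} if all entries lie in one number field and there are positive
integers $D_d\le2^{O(d^2)}$ such that the entries of $D_dT_d$ are algebraic
integers whose conjugates have absolute value at most $2^{O(d^2)}$. The product
of two tame families is tame, and a tame map increases norms by a factor of at
most $2^{O(d^2)}$.

\begin{lemma}\label{lem:division}
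Let $v_1,\dots,v_s$ be the reduced Gr\"obner basis of $P$. Every $f$ of degree at
most $d$ can be written as
\[
f=\NF_P(f)+\sum_i\lambda_iv_i,\qquad \deg(\lambda_iv_i)\le d,\qquad
|f|_P+\sum_i|\lambda_i|\le2^{O(d)}|f|,
\]
and $\NF_P$ is tame on these polynomials. If $P$ and $f$ are homogeneous, then
all terms are homogeneous of the degree of $f$. If in addition $f\in P$, then
the $v_i$ may be replaced by any fixed homogeneous generators of $P$.
\end{lemma}

\begin{proof}
If there are $k$ variables, give $z_a$ the weight $W^k+W^{k-a}$, where $W$ is a
large integer. Then the leading monomial of each $v_i$ is strictly heavier than
its other monomials. A round of division replaces every nonstandard monomial by
a combination of boundedly many lighter monomials, of no larger degree, with
coefficients from a fixed finite list. So division ends after $O(d)$ rounds,
and each round multiplies norms, conjugates, and denominators by at most a
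constant. For the last claim, express the $v_i$ in terms of the given
generators.
\end{proof}

In particular, $|qq'|\le2^{O(d)}|q||q'|$ for $q,q'\in B_{\le d}$.

\begin{lemma}\label{lem:liouville}
If $T_d$ is tame and injective and has $O(d^\delta)$ columns, then
$|q|\le2^{O(d^{\delta+2})}|T_dq|$ for all $q$.
\end{lemma}

\begin{proof}
The minors of $D_dT_d$ are algebraic integers in a fixed number field, with
conjugates of absolute value at most $2^{O(d^{\delta+2})}$. The field norm of a
nonzero minor is a nonzero integer, so such a minor has absolute value at least
$2^{-O(d^{\delta+2})}$. Apply Cramer's rule to a nonsingular submatrix of maximal
size.
\end{proof}

\subsection{Choosing a prime divisor}

The next lemma turns the abstract valuation of Theorem~\ref{th:BP} into one for
which we can make estimates.

\begin{lemma}\label{lem:divisor}
Let $K$ be finitely generated over $\A$, of transcendence degree $\delta\ge1$,
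and let $\langle g_1,\dots,g_m\rangle$ be strongly anisotropic over $K$. There are
a finitely generated $\A$-algebra $B$ with fraction field $K$, a prime element
$t\in B$, an $\A$-derivation $\partial$ of $B$ with $\partial t=1$, elements
$u_j\in B\setminus(t)$, and $e_j\in\{0,1\}$ such that:
\begin{enumerate}
\item $g_j$ equals $t^{e_j}u_j$ times a square in $K^\times$;
\item for $e=0,1$, the form $\langle u_j \bmod t: e_j=e\rangle$ is empty or strongly
anisotropic over the fraction field of $B/(t)$;
\item a nonzero element of $B_{\le d}$ is divisible by $t$ at most $O(d)$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $X$ from Theorem~\ref{th:hironaka}. At a point $\xi$, write
$g_j=b_jt_1^{a_{j1}}\cdots t_s^{a_{js}}$ with units $b_j$, and group the indices
$j$ by the vector $(a_{j1},\dots,a_{js})$ modulo $2$. We claim that there is a
point $\xi$, other than the generic point, such that for each group the form
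$\langle b_j(\xi)\rangle$ is strongly anisotropic over the residue field
$\kappa(\xi)$.

Apply Theorem~\ref{th:BP}. In the first case, the Artin--Lang theorem gives an
$\A$-point $\xi$ at which all $g_j$ are units of the same sign, and the claim
holds. In the second case, the valuation $v$ has residue characteristic zero, so
it is trivial on $\Q$ and hence on $\A$. Since $X$ is projective, $v$ has a center
$\xi$ on $X$. It is not the generic point because $v$ is nontrivial. The field
$\kappa(\xi)$ embeds into the residue field of $v$. There each form
$\langle b_j(\xi)\rangle$ is, up to scaling and squares, a subform of a residue
form. This proves the claim.

In particular, $s\ge1$. Put $t=t_1$, $e_j=a_{j1}\bmod2$, and
$u_j=b_j\prod_{i\ge2}t_i^{a_{ji}\bmod2}$, so that (1) holds. The local ring
$\mathcal O'=\mathcal O_{X,\xi}/(t)$ is regular, with associated graded ring
$\kappa(\xi)[t_2,\dots,t_s]$. Define the lowest term of a nonzero element of
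$\mathcal O'$ as the lexicographically smallest term of its initial form. Lowest
terms are multiplicative. Consider a nonempty sum $\sum u_jq_{ij}^2$ in
$\mathcal O'$ with all $q_{ij}\ne0$ and all $e_j$ equal. The summands whose lowest
monomial is smallest, first by degree and then lexicographically, belong to one
group. By the claim their lowest terms do not cancel, so the sum is nonzero.
Clearing denominators gives (2).

Let $Z\subset X$ be the prime divisor defined by $t$ at $\xi$. In characteristic
zero, $\mathrm dt$ does not vanish at the generic point of $Z$. Choose an affine
neighborhood $\operatorname{Spec}B$ of this point on which $t$ generates the
ideal of $Z$, the $u_j$ are regular, and $\mathrm dt$ is part of a basis of the
differentials. The dual basis provides $\partial$.

For (3), fix a projective embedding of $X$ and an effective divisor $D$ that
bounds the poles of the generators of $B$. For $0\ne q\in B_{\le d}$, the divisor
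$\operatorname{div}(q)+dD$ is effective of degree $d\deg D$. Hence
$\operatorname{ord}_Z(q)\le d\deg D$.
\end{proof}

\subsection{Cancellation on an irreducible variety}

Strong anisotropy says that a weighted sum of squares cannot cancel completely.
We now bound how far it can cancel.

\begin{proposition}\label{prop:key}
Let $B=\A[z]/P$ be a domain of dimension $\delta$, and let
$g_1,\dots,g_m\in B\setminus\{0\}$ define a strongly anisotropic form over its
fraction field. For every finite family $q_{ij}\in B_{\le d}$,
\[
\sum_{i,j}|q_{ij}|^2\le2^{O(d^{2\delta+3})}\,\Bigl|\sum_{i,j}g_jq_{ij}^2\Bigr|.
\]
\end{proposition}

\begin{proof}
Put $f=\sum g_jq_{ij}^2$. We use induction on $\delta$. If $\delta=0$, then $B$ is
a formally real finite extension of $\A$. So $B=\A$, the $g_j$ have the same sign,
and the claim is clear. Let $\delta\ge1$.

\smallskip
\emph{Step 1: Changing the model.}
Let $\tilde B$ be the algebra from Lemma~\ref{lem:divisor}, and write
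$g_j=\tilde g_jr_j^2$ with $\tilde g_j=t^{e_j}u_j$. Choose $e\ge1$ with all
$g_j\in B_{\le e}$, and $0\ne b\in\tilde B$ such that all $bz_a$ and $br_j$ lie in
$\tilde B$. The map $q\mapsto b^{d+e}r_jq$ sends each monomial of degree at most
$d$ to a product of $d+e$ elements from a fixed finite list. By
Lemma~\ref{lem:division} it is a tame map $B_{\le d}\to\tilde B_{\le O(d)}$, and it
is injective. So the elements $\tilde q_{ij}=b^{d+e}r_jq_{ij}$ satisfy
$|q_{ij}|\le2^{O(d^{\delta+2})}|\tilde q_{ij}|$ by Lemma~\ref{lem:liouville}. Also
$\sum\tilde g_j\tilde q_{ij}^2=b^{2d+2e}f$, and this element has norm at most
$2^{O(d^2)}|f|$ by the same argument for tameness. It therefore suffices to treat
the case $B=\tilde B$ and $g_j=t^{e_j}u_j$.

\smallskip
\emph{Step 2: Taylor expansion.}
The domain $B'=B/(t)$ has dimension $\delta-1$. For $q\in B$, let $q^{[a]}\in B'$
be the class of $\partial^aq/a!$. By Leibniz' rule, $q\mapsto\sum_aq^{[a]}T^a$ is a
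ring homomorphism $B\to B'[[T]]$, and it sends $t$ to $T$. If $t$ divides $q$
exactly $a$ times, then $q^{[a]}\ne0$. By Lemma~\ref{lem:divisor}(3) there is thus
an integer $E=O(d)$ such that
\begin{equation}\label{eq:jet}
q\mapsto(q^{[0]},\dots,q^{[E]})
\end{equation}
is injective on $B_{\le d}$.

Lift $\partial$ to a derivation of the polynomial ring. Applied to a polynomial of
degree $O(d)$, it raises the degree by $O(1)$, multiplies the norm by $O(d)$, also
in every conjugate, and multiplies the denominator by a constant. So for
$a=O(d)$ the map $q\mapsto q^{[a]}$ sends $B_{\le O(d)}$ to $B'_{\le O(d)}$, and these
maps, taken together, are tame.

\smallskip
\emph{Step 3: Inequalities between levels.}
Assign the \emph{level} $2a+e_j$ to the coefficient $q_{ij}^{[a]}$. Let $s_\nu$ be
the sum of the squared norms of all coefficients of level $\nu$. Put
$s=\sum|q_{ij}|^2$ and $L=2E+1$. We may assume $s>0$. We claim that, for some
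$1\le\Lambda\le2^{O(d^{2\delta+1})}$,
\begin{align}
s&\le\Lambda\max_{\nu\le L}s_\nu,\qquad\quad
s_\nu\le\Lambda s\quad(\nu\le2L),\label{eq:levels1}\\
s_\nu&\le\Lambda\Bigl(|f|+\max_{\mu,\mu'}\sqrt{s_\mu s_{\mu'}}\Bigr)
\qquad(\nu\le L).\label{eq:levels2}
\end{align}
The last maximum, which is $0$ if its range is empty, runs over all
$\mu,\mu'\ge0$ of equal parity with $\mu+\mu'\le2\nu$ and
$(\mu,\mu')\ne(\nu,\nu)$.

The first inequality in \eqref{eq:levels1} is Lemma~\ref{lem:liouville} applied to
\eqref{eq:jet}, since $\delta+2\le2\delta+1$. The second follows from tameness. For
\eqref{eq:levels2}, expand
\[
f^{[\nu]}=\sum_{i,j}\ \sum_{a+a'+c+e_j=\nu}u_j^{[c]}\,q_{ij}^{[a]}\,q_{ij}^{[a']}.
\]
The left side has norm at most $2^{O(d^2)}|f|$. The terms with $c=0$ and $a=a'$
add up to
\[
\sum_{j:\,e_j\equiv\nu\ (2)}\ \sum_iu_j^{[0]}\bigl(q_{ij}^{[(\nu-e_j)/2]}\bigr)^2.
\]
By Lemma~\ref{lem:divisor}(2) and the induction hypothesis for $B'$, this sum has
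norm at least $2^{-O(d^{2\delta+1})}s_\nu$. In every other term, the levels
$\mu=2a+e_j$ and $\mu'=2a'+e_j$ form a pair of the kind described above. By the
Cauchy--Schwarz inequality in the indices $(i,j)$, the terms belonging to one
such pair have total norm at most $2^{O(d^2)}\sqrt{s_\mu s_{\mu'}}$. There are
$O(d^2)$ pairs, and \eqref{eq:levels2} follows.

\smallskip
\emph{Step 4: A dominant level.}
Applying \eqref{eq:levels2} to one level after another would cost a square root
each time and give a doubly exponential bound. We use log-convex weights instead.
Put
\[
M=4\Lambda^2,\qquad \varphi(\nu)=(2L-\nu)^2,
\]
and choose $\nu\in\{0,\dots,2L\}$ maximizing $M^{\varphi(\nu)}s_\nu$. The maximum is
positive. By \eqref{eq:levels1}, $s_\nu\le\Lambda^2s_\mu$ for some $\mu\le L$. Since
$\varphi$ is strictly decreasing on this range and $M>\Lambda^2$, it follows that
$\nu\le L$.

For each pair in \eqref{eq:levels2} we have $(\mu+\mu')/2\le\nu$, and moreover
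$(\mu+\mu')/2\le\nu-1$ or $|\mu-\mu'|\ge2$. Therefore
\[
\frac{\varphi(\mu)+\varphi(\mu')}2
=\varphi\Bigl(\frac{\mu+\mu'}2\Bigr)+\Bigl(\frac{\mu-\mu'}2\Bigr)^2
\ge\varphi(\nu)+1.
\]
As $\mu,\mu'\le2L$, the choice of $\nu$ gives $\sqrt{s_\mu s_{\mu'}}\le s_\nu/M$. So
\eqref{eq:levels2} implies $s_\nu\le2\Lambda|f|$. Every $\mu\le L$ satisfies
$s_\mu\le M^{4L^2}s_\nu$, and we conclude that
\[
s\le2\Lambda^2M^{4L^2}|f|\le2^{O(d^{2\delta+3})}|f|.\qedhere
\]
\end{proof}

\subsection{Anisotropic ideals}

Let $z$ consist of $k$ variables, and let $g_0=1,g_1,\dots,g_m\in\A[z]$. We call an
ideal $J\subseteq\A[z]$ \emph{anisotropic} if, for all polynomials $q_{ij}$,
\begin{equation}\label{eq:anisotropic}
\sum_{i,j}g_jq_{ij}^2\in J\quad\Longrightarrow\quad
g_jq_{ij}\in J\text{ for all }i,j.
\end{equation}
Put $J_j=\{q:g_jq\in J\}$. The class of $g_jq^2$ modulo $J$ depends only on the
class of $q$ modulo $J_j$.

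\begin{lemma}\label{lem:reducible}
An anisotropic ideal $J$ is radical, and for each of its minimal primes $P$ the
form $\langle g_j:g_j\notin P\rangle$ is strongly anisotropic over the fraction
field of $\A[z]/P$. For all $q_{ij}$ of degree at most $d$,
\begin{equation}\label{eq:gram}
\sum_{i,j}|q_{ij}|_{J_j}^2\le2^{O(d^{2k+3})}\Bigl|\sum_{i,j}g_jq_{ij}^2\Bigr|_J.
\end{equation}
\end{lemma}

\begin{proof}
Since $q^2\in J$ implies $q\in J$, the ideal is radical. Given $P$, choose
$b\notin P$ lying in all other minimal primes. If $\sum g_jq_{ij}^2\in P$, then
$\sum g_j(bq_{ij})^2\in J$. Hence $g_jbq_{ij}\in P$, so that $q_{ij}\in P$ whenever
$g_j\notin P$. This is strong anisotropy.

Put $f=\sum g_jq_{ij}^2$. Proposition~\ref{prop:key}, together with
$|f|_P\le2^{O(d)}|f|_J$, gives
\[
\sum_{j:\,g_j\notin P}\ \sum_i|q_{ij}|_P^2\le2^{O(d^{2k+3})}|f|_J.
\]
The ideal $J_j$ is the intersection of the minimal primes that do not contain
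$g_j$. So the tame map $q\mapsto(\NF_P(q))_{P\not\ni g_j}$ is injective on
$(\A[z]/J_j)_{\le d}$. Lemma~\ref{lem:liouville} now yields \eqref{eq:gram}.
\end{proof}

\subsection{Facial reduction in all degrees at once}

We return to a homogeneous system in $z=(x_1,\dots,x_k)$. Call a homogeneous
ideal \emph{$d$-anisotropic} if \eqref{eq:anisotropic} holds for all $e\le d$ and
all forms $q_{ij}$ of degree $e-d_j$. This property is preserved by intersections,
so there is a smallest $d$-anisotropic ideal $J^{(d)}$ containing the $h_i$. Since
$\A[z]$ is Noetherian, it is reached by a finite chain
\begin{equation}\label{eq:chain}
(h_1,\dots,h_l)=I_0\subset I_1\subset\dots\subset I_s=J^{(d)},
\end{equation}
in which each step adjoins one form $g_jq_{ij}$ violating
\eqref{eq:anisotropic} for some $e\le d$.

The ideals $J^{(d)}$ increase with $d$, so they are constant from some $d_0$ on.
For all $d\ge d_0$ we use the chain belonging to $d_0$. Thus only finitely many
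ideals and chains occur, and constants depending on them depend only on the
system.

\begin{lemma}\label{lem:all-degrees}
The ideal $J^{(d_0)}$ is anisotropic. For every $d\ge1$, inequality
\eqref{eq:gram} holds for $J=J^{(d)}$ and all, not necessarily homogeneous,
$q_{ij}$ of degree at most $d-d_j$.
\end{lemma}

\begin{proof}
We first show that \eqref{eq:anisotropic} holds for these $q_{ij}$. Suppose that
$\sum g_jq_{ij}^2\in J$, and replace each $q_{ij}$ by its normal form modulo the
homogeneous ideal $J_j$. If the normal forms are not all zero, let $e\le d$ be the
largest value of $d_j+\deg q_{ij}$. The part of degree $2e$ of the sum lies in $J$.
By $d$-anisotropy, the parts of degree $e-d_j$ of the $q_{ij}$ lie in $J_j$. They
are normal forms and are not all zero, a contradiction.

For $d\ge d_0$ this shows that $J^{(d_0)}$ is anisotropic, and
Lemma~\ref{lem:reducible} applies. For $d<d_0$, let $v_j$ be the vector of
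standard monomials for $J_j$ of degree at most $d-d_j$. We have shown that the
linear map $(A_j)\mapsto\NF_J(\sum_jg_jv_j^{\sf T}A_jv_j)$ vanishes at no nonzero
tuple of positive semidefinite matrices over $\A$. By Tarski's principle the same
is true over $\R$. By compactness, the norm of the image is at least a positive
constant times $\sum_j\Tr A_j$. This gives \eqref{eq:gram} for the finitely many
$d<d_0$.
\end{proof}

It remains to bound the cost of computing modulo $J^{(d)}$. We write certificates
as $\sum g_jq_{ij}^2+\sum\lambda_ih_i$ and call $\sum|q_{ij}|^2+\sum|\lambda_i|$ the
\emph{weight} of such an expression. Weights add when certificates are added,
scale with positive factors, and bound $\|c\|$ from above.

\begin{lemma}\label{lem:approx}
Let $n\ge k$, $0<\eta<1$, and let $f\in J^{(d)}\A[x]$ be a form of degree $2d$ with
$|f|\le1$. There is a certificate $c$ of weight at most $(2^d/\eta)^{O(1)}$ with
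$|f-\Phi(c)|\le\eta$.
\end{lemma}

\begin{proof}
We prove this for $f\in I_\kappa\A[x]$ by induction along \eqref{eq:chain}.
Lemma~\ref{lem:division} is applied separately to the coefficient of each monomial
in $x_{k+1},\dots,x_n$, so its constants do not depend on $n$. For $\kappa=0$ it
gives an exact certificate of weight $2^{O(d)}$.

Let $I_{\kappa+1}=I_\kappa+(g_jq)$. Here $\deg q=e-d_j$ for some $e\le d$, and
$v=g_jq^2+\sigma\in I_\kappa$, where $\sigma$ is a fixed sum of squares weighted by
$g_0,\dots,g_m$, of degree $2e$. For $f\in I_{\kappa+1}\A[x]$, write
\[
f=f_0+\lambda g_jq,\qquad f_0\in I_\kappa\A[x],\qquad |f_0|+|\lambda|\le2^{O(d)}.
\]
The form $\lambda$ has degree $(d-e)+(d-d_j)$. So each of its monomials is a
product $ab$ of monomials with $\deg a=d-e$ and $\deg b=d-d_j$. For rational
$0<\theta<1$ we have the identity
\[
\pm g_jqab+\theta^2g_jb^2
=g_j\Bigl(\theta b\pm\frac{qa}{2\theta}\Bigr)^2
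+\frac{\sigma a^2}{4\theta^2}-\frac{va^2}{4\theta^2}.
\]
The first two terms on the right form a certificate of degree $2d$ and weight
$O(\theta^{-2})$. The third lies in $I_\kappa\A[x]$. Add these identities, with the
signs and the absolute values of the coefficients of $\lambda$, and take
$\theta^2$ of order $2^{-C'd}\eta$ for a large constant $C'$. Up to an error of
norm at most $\eta/2$, this writes $f$ as a certificate of weight $2^{O(d)}/\eta$
plus a form in $I_\kappa\A[x]$ of norm $2^{O(d)}/\eta$. Rescale the latter and apply
the induction hypothesis with accuracy $2^{-O(d)}\eta^2$. The exponent in the
weight bound grows by a constant factor in each step, and the number of steps is
bounded.
\end{proof}

\section{Proof of Theorem~\ref{th:bound}}\label{sec:bound}

After moving $f$ by at most $\epsilon/2$, we may assume that $\|f\|\le2$ and that
$f=\sum g_jq_{ij}^2+\sum\lambda_ih_i$ with forms $q_{ij},\lambda_i$ over $\A$, on whose
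size we have no bound. Note that $|f|\le2n^d$.

Put $J=J^{(d)}$ and $w=(x_{k+1},\dots,x_n)$. Regard $q_{ij}$ as a polynomial in $w$
and replace its coefficients by their normal forms modulo $J_j$. The new $q_{ij}$
are still forms of degree $d-d_j$, and
\[
f'=f-\sum_{i,j}g_jq_{ij}^2\in J\A[x].
\]

Let $H_\beta(w)$, $|\beta|\le d$, be the orthonormal Hermite polynomials for the
standard Gaussian measure. There are at most $n^d$ of them, their coefficients
lie in $\A$, and $|H_\beta|\le d!$. Expand
$q_{ij}=\sum_\beta q_{ij\beta}(z)H_\beta(w)$. Each $q_{ij\beta}$ is a normal form
modulo $J_j$ of degree at most $d-d_j$. Taking the expectation in $w$ gives
\[
\mathbb E_wf\equiv\sum_{i,j,\beta}g_jq_{ij\beta}^2\pmod J,\qquad
|\mathbb E_wf|\le(2d)!\,|f|.
\]
By Lemmas~\ref{lem:all-degrees} and~\ref{lem:division},
\[
\sum_{i,j}|q_{ij}|^2\le n^d(d!)^2\sum_{i,j,\beta}|q_{ij\beta}|^2
\le\bigl(2^{d^{2k+3}}n^d\bigr)^{O(1)}.
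\]
Consequently $|f'|\le R$ for an integer $R=(2^{d^{2k+3}}n^d)^{O(1)}$. Apply
Lemma~\ref{lem:approx} to $f'/R$ with $\eta=\epsilon/(2R)$, multiply the resulting
certificate by $R$, and add $\sum g_jq_{ij}^2$. This gives a certificate of the
required norm that represents $f$ up to an error of $\epsilon/2$. \qed

\section{Proofs of Theorems~\ref{th:membership} and~\ref{th:closest}}
\label{sec:algorithm}

\begin{proof}[Proof of Theorem~\ref{th:closest}]
We may assume $\epsilon<1$. The number $U=N(n,2d)$ of coefficients of $p$
satisfies $U\ge\max(n,d)$ and $U\ge d^{k-1}/(k-1)!$. Since $k\ge2$, it follows that
$d^{2k+3}=O(U^7)$.

Let $f$ be the Euclidean projection of $p$ onto the closure of $\M_{n,2d}$. Then
$\|f\|\le\|p\|$, and $\|p-f\|$ is the infimum in the theorem. Applying
Theorem~\ref{th:bound} to $f/(1+|p|)$, we can write down an integer $R$ with
\[
\log R=O\bigl(U^7+\log(1+|p|)+\log(1/\epsilon)\bigr)
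\]
such that some certificate of norm at most $R$ represents $f$ up to an error of
$\epsilon/2$. Let $c_0$ be the certificate with $A_j=I$ and $\lambda_i=0$. Enlarge
$R$ so that $R\ge\|c_0\|+1$. Let $G$ be an integer bound of polynomial bit size on
the operator norm of the linear map $\Phi$, and put $T=|p|+GR+2$. Consider
\[
\min\bigl\{\tau:\ A_j\succeq0\text{ for all }j,\quad\|c\|\le R,\quad
\|p-\Phi(c)\|\le\tau\le T\bigr\}.
\]
The norm constraints can be written as rational linear matrix inequalities. Use
$\tau$, the coefficients of the $\lambda_i$, and the upper triangular entries of
the $A_j$ as coordinates. The feasible region contains the ball of radius $1/2$
around $(c_0,T-1)$ and lies in the ball of radius $2R+T$ around this point. The
minimum is at most $\|p-f\|+\epsilon/2$. Theorem~\ref{th:sdp}, with accuracy
$\epsilon/2$, returns the desired certificate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:membership}]
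Compute $c$ by Theorem~\ref{th:closest}. If $\|p-\Phi(c)\|\le\epsilon$, assert (1).
Otherwise $p\notin\M_{n,2d}$, so $p$ itself witnesses (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Put $\eta=\epsilon/N(n,d)$. The form $p'=p-\eta[x]_d^{\sf T}[x]_d$ lies in
$\M_{n,2d}$. Theorem~\ref{th:closest}, with accuracy $\eta/U$, gives a rational
$c$ such that $f=p'-\Phi(c)$ satisfies $|f|\le\eta$. Assign each coefficient of $f$
to a diagonal entry, or split it between two symmetric entries, to obtain a
rational symmetric $A$ with $f=[x]_d^{\sf T}A[x]_d$ and $\|A\|\le\eta$. Add the
positive semidefinite matrix $\eta I+A$ to $A_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lasserre}]
Each $\rho-z_a^2$ equals $g_1$ plus a sum of squares. Telescoping the products
$z^{2\alpha}(\rho-z_a^2)$ gives explicit certificates of degree $2d$ for
$\rho^d-z^{2\alpha}$, $|\alpha|\le d$. Averaging two of these and adding
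$(z^\alpha\pm z^\beta)^2/2$ gives certificates for $\rho^d\pm z^{\alpha+\beta}$. So
for every rational $f$ of degree at most $2d$ we can write down a rational
certificate for $\rho^d|f|+f$. This and $S\ne\emptyset$ imply
$|p_{(d)}|\le\rho^d|p|$.

For rational $\mu$, apply Theorem~\ref{th:closest} to $p-\mu$ with accuracy
$\eta=\epsilon/(2\rho^dU)$. Accept $\mu$ if the residual $f=p-\mu-\Phi(c)$ satisfies
$\|f\|\le\eta$. Every $\mu\le p_{(d)}$ is accepted. If $\mu$ is accepted, then
$\rho^d|f|\le\epsilon/2$, and we obtain an exact rational certificate for
$p-\mu+\epsilon/2$. In particular, $\mu\le p_{(d)}+\epsilon/2$. Bisection, starting
from $-\rho^d|p|$ and $\rho^d|p|+\epsilon$, finds an accepted $\mu$ and a rejected
$\mu'\le\mu+\epsilon/2$. Since $\mu'>p_{(d)}$, we can return $\mu-\epsilon/2$.
\end{proof}

\section{Proof of Theorem~\ref{th:products}}\label{sec:products}

Homogenize one copy of the constraints with a variable $z_0$, and let $d_0$ and
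$\hat J=J^{(d_0)}$ belong to this system. We may increase $d_0$ so that
$d_0\ge d_j$ for all $j$. By induction along \eqref{eq:chain}, $\hat J$ vanishes at
$(1,a)$ for every $a\in S$. As $S\ne\emptyset$, the ideal $(z_0,\dots,z_k)$ is not a
minimal prime of $\hat J$. If a minimal prime contained $z_0$, it would contain
$g_1+z_1^2+\dots+z_k^2$, and hence all $z_a$ by Lemma~\ref{lem:reducible}. So $z_0$
is not a zero divisor modulo $\hat J$.

Let $J$ be obtained from $\hat J$ by setting $z_0=1$. By what we have just shown,
the homogenization of every element of $J$ lies in $\hat J$. Homogenizing
\eqref{eq:anisotropic} shows that $J$ is anisotropic for the original $g_j$.

Fix $d\ge d_0$, and let $V_j$ be the real span of the standard monomials for $J_j$
of degree at most $d-d_j$. The polynomials $\NF_J(\sum g_jq_{ij}^2)$ with
$q_{ij}\in V_j$ and $\sum\|q_{ij}\|^2=1$ form a convex set. By \eqref{eq:gram} and
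continuity, its distance from zero is at least $2^{-O(d^{2k+3})}$. Separating it
from a ball and composing with $\NF_J$, we get a linear functional $\ell$ on the
polynomials of degree at most $2d$ that vanishes on $J$ and satisfies
\[
\ell(g_jq^2)\ge\|q\|^2\quad(q\in V_j),\qquad
|\ell(z^\gamma)|\le2^{O(d^{2k+3})}.
\]

Now let $f$, with $\|f\|\le2$, have a certificate of degree $2d$ over $\A$ for the
$r$ copies. Let $J^*$ be the ideal generated by the $r$ copies of $J$. In a term
$g_jq^2$ whose multiplier belongs to block $b$, reduce $q$ modulo $J_j$ in block
$b$ and modulo $J$ in every other block. This does not raise the degree, and it
changes the term by an element of $J^*$. Afterwards
$q\in V_0\otimes\dots\otimes V_j\otimes\dots\otimes V_0$.

Let $f'$ be $f$ minus the sum of the reduced terms. Then $f'\in J^*$. The union of
the Gr\"obner bases of the $r$ copies of $J$ is a Gr\"obner basis of $J^*$, because
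they involve disjoint variables. Dividing block by block, we therefore get
\[
f'=f_1+\dots+f_r,\qquad \deg f_b\le2d,\qquad |f_b|\le2^{O(rd)}|f'|,
\]
where $f_b$ lies in the ideal generated by the $b$-th copy of $J$. In particular,
$\ell^{\otimes r}(f')=0$.

A Kronecker product of matrices $\succeq I$ is again $\succeq I$. So every reduced
term satisfies $\ell^{\otimes r}(g_jq^2)\ge\|q\|^2$, and summing over all terms gives
\[
\sum\|q\|^2\le\ell^{\otimes r}(f)\le2^{O(rd^{2k+3})}.
\]
Here we used that there are at most $(2d+1)^{rk}$ monomials of degree at most
$2d$. For the same reason, $\sum|q|^2$, $|f'|$, and the $|f_b|$ satisfy bounds of
this form.

The homogenization of $f_b$ to degree $2d$ lies in the ideal generated by the
$b$-th copy of $\hat J$. Apply Lemma~\ref{lem:approx} to it, after rescaling, with
the other blocks as additional variables and with absolute error
$\epsilon/(2r)$. Adding up, and approximating as at the start of
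Section~\ref{sec:bound}, we obtain Theorem~\ref{th:bound} for the $r$ copies with
the bound
\[
\|c\|\le\bigl(2^{rd^{2k+3}}/\epsilon\bigr)^{O(1)}.
\]
The number $U$ of input coefficients satisfies $U\ge r$ and $U\ge d^k/k!$, so
$rd^{2k+3}=O(U^6)$. The proofs of Theorems~\ref{th:membership}
and~\ref{th:closest} now apply unchanged. \qed

\end{document}
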